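\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}

\title{Reaching Behavioral Traps in Pseudomonotone Equilibrium Problems on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibrium problems on a product of $N$ Hadamard manifolds, one for each agent. The bifunction is a sum of individual losses, which are continuous, and convex in the second variable. An agent changes his action only if his advantage exceeds $\lambda$ times the distance moved. For solvable pseudomonotone problems we prove that such changes, made by one agent at a time, can lead from any initial profile arbitrarily close to a trap at which nobody can gain more than $2^{N-1}\lambda$ per unit of distance. Neither a potential nor null curvature is needed. For continuously differentiable losses, a trap for any larger ratio can be reached in finitely many changes. An example with three agents shows that the factor $2^{N-1}$ cannot be replaced by $1$. For monotone problems on bounded sets with Lipschitz coupling, a proximal algorithm reaches the ratio $\lambda+\varepsilon$ in $O(1/\varepsilon)$ rounds. If only Lipschitz coupling and a dual solution are assumed, the best ratio that can be guaranteed is of order $\sqrt\lambda$ for small $\lambda$.
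\end{abstract}

\section{Introduction}

The equilibrium problem EP of Blum and Oettli~\cite{BO} was brought to Hadamard manifolds by Colao et al.~\cite{CLMM}, with Nash games among the applications. Bento, Cruz Neto, Soares and Soubeyran~\cite{BCSS} objected that an equilibrium has little behavioral meaning unless the agents can get there. Following the variational rationality approach~\cite{S}, they asked for a \emph{variational trap}. This is a position that can be reached by changes whose advantage outweighs the resistance to change, and from which no such change remains.

In~\cite{BCSS}, a proximal point algorithm is shown to converge for pseudomonotone and undermonotone bifunctions. The curvature has to be null, because the regularization term is not convex otherwise; see Krist\'aly et al.~\cite{KLLN}. The steps are interpreted as worthwhile changes for monotone bifunctions only. In a game this concerns the sum of the advantages, so an individual player may be asked to move against his interest. Finite termination is obtained from a conditioning hypothesis which, as the authors explain, amounts to postulating the trap.

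We take up this problem for several agents, each of whom weighs his own advantage against a resistance $\lambda d$ proportional to the distance he moves. When a potential exists, traps are supplied by Ekeland's principle~\cite{E}; see also Attouch et al.~\cite{ARS} for potential games with quadratic costs to move. The versions of that principle for bifunctions require a triangle inequality~\cite{OT,BKP} or cyclic antimonotonicity~\cite{CG}. These conditions exclude cycles of worthwhile changes, whereas such cycles occur already in zero-sum games. The Fej\'er argument of~\cite{BCSS} does not apply either. The agents who are drawn towards the solution may be held back by their resistance while the others move away from it.

In game theory, Kukushkin~\cite{K} showed that equilibria can be approached by costless individual improvements in classes of potential games, games with strategic complements and aggregative games. The paths to equilibrium of Yongacoglu et al.~\cite{YAPY} exist in all finite games, but they allow changes that harm the mover. Closest to our monotone result are the works of Hofbauer and Sandholm~\cite{HS} and, with random switching costs, of Zusai~\cite{Z}. They treat continuous-time dynamics in monotone population games on simplices. We know of no earlier result with individual resistance for pseudomonotone problems, even in $\mathbb R^n$.

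Call a profile a $\mu$-trap if no agent can gain more than $\mu$ per unit of distance by leaving it. We ask how large $\mu$ must be for a $\mu$-trap to be reachable against the resistance $\lambda$. For $N$ agents whose losses are continuous, and convex in the new action, the answers are as follows.
\begin{itemize}
\item[i)] If EP is pseudomonotone and solvable, then from every initial profile a $2^{N-1}\lambda$-trap can be approached by worthwhile changes (Theorem~\ref{main}). The factor does not depend on the losses, the dimension or the curvature. On bounded sets, the covering condition used in~\cite{BCSS} for the existence of solutions is enough. Under a continuity condition on the coupling, a trap for any larger ratio is reached in finitely many changes (Theorem~\ref{finite}).
\item[ii)] If EP is monotone, the feasible set is bounded and the same coupling condition holds, then a $(\lambda+\varepsilon)$-trap is reachable for every $\varepsilon>0$. With coupling constant $L$ and diameter $D$, this takes $O(\sqrt N LD/\varepsilon)$ rounds (Theorem~\ref{mono}).
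\item[iii)] The conclusion of ii) is false for pseudomonotone problems, even under all the hypotheses of the convergence theorem of~\cite{BCSS} (Theorem~\ref{gap}).
\item[iv)] If we assume only a dual solution and Lipschitz coupling, then a ratio of order $\sqrt\lambda$ is reachable, and this order is sharp (Theorem~\ref{root} and Example~\ref{exroot}).
\end{itemize}

Section 2 collects the geometric facts that we use. Section 3 contains the model and the main theorem, and Section 4 the proximal algorithm for monotone problems. Section 5 shows how the reachable ratio depends on the hypotheses. Section 6 lists what is left open.

\section{Preliminary}

\subsection{Riemannian Geometry}

All manifolds are finite dimensional Hadamard manifolds; see~\cite{Sak,BH} for the following facts. A product of such manifolds is again one, with $d^2(x,y)=\sum_i d^2(x_i,y_i)$. Two points $x,y$ are joined by a unique geodesic $\gamma_{xy}:[0,1]\to M$. Closed balls $B[c,r]$ are compact and convex. For each $c$, the function $t\mapsto\frac12d^2(c,\gamma_{xy}(t))$ has second derivative at least $d^2(x,y)$. In particular, the midpoint of two distinct points of $B[c,r]$ lies in the open ball. Finally, if $m_t$ is the midpoint of $\exp_x t\xi$ and $\exp_x t\zeta$, then
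\begin{equation}\label{mid}
\exp_x^{-1}m_t=\tfrac t2(\xi+\zeta)+o(t),\qquad t\to0.
\end{equation}

\subsection{Convexity}

Convexity of sets and functions is understood along geodesics.

\begin{lemma}\label{fix}
Let $Q$ be a nonempty compact convex set, and let $G:Q\times Q\to\mathbb R$ be continuous, and strictly convex in its second variable. Then some $z\in Q$ minimizes $G(z,\cdot)$ over $Q$.
\end{lemma}
\begin{proof}
The minimizer of $G(z,\cdot)$ is unique, and hence depends continuously on $z$. The metric projection makes $Q$ a retract of a closed ball, which is homeomorphic to a Euclidean ball. So Brouwer's theorem applies.
\end{proof}

We also use the following form of the KKM lemma, from~\cite{CLMM}; see also~\cite[Proposition 3.1]{BCSS}.

\begin{proposition}\label{kkm}
Let $Q$ be a nonempty compact convex set and let $H(y)\subset Q$ be closed for each $y\in Q$. If $\operatorname{conv}\{y^1,\dots,y^m\}\subset\bigcup_jH(y^j)$ for all $y^1,\dots,y^m\in Q$, then $\bigcap_{y\in Q}H(y)\neq\emptyset$.
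\end{proposition}

\section{Equilibrium Problem and Variational Traps}

Agent $i\in\{1,\dots,N\}$ chooses an action in a nonempty closed convex subset $\Omega_i$ of a Hadamard manifold $M_i$. Put $\Omega=\prod_i\Omega_i$. At the profile $x\in\Omega$, his loss from changing to $y_i\in\Omega_i$ is $F_i(x,y_i)$, so that his advantage is $-F_i(x,y_i)$. Throughout the paper we assume:
\begin{itemize}
\item[$\mathcal H1$)] $F_i(x,x_i)=0$ for all $x\in\Omega$;
\item[$\mathcal H2$)] $F_i(x,\cdot)$ is convex for all $x\in\Omega$;
\item[$\mathcal H3$)] $F_i:\Omega\times\Omega_i\to\mathbb R$ is continuous.
\end{itemize}
With $F(x,y):=\sum_iF_i(x,y_i)$, the problem EP is to find $x^*\in\Omega$ such that $F(x^*,y)\ge0$ for all $y\in\Omega$. A game with continuous losses $f_i$, convex in the player's own action, corresponds to
\begin{equation}\label{game}
F_i(x,y_i)=f_i(y_i,x_{-i})-f_i(x).
\end{equation}
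The solutions of EP are then its Nash equilibria. General $F_i$ also cover reference-dependent agents and variational inequalities in Euclidean space.

\begin{definition}
Let $\lambda\ge0$. The change from $x$ to $(y_i,x_{-i})$ is \emph{worthwhile} if
\[
F_i(x,y_i)+\lambda d(x_i,y_i)<0.
\]
A profile is \emph{reachable} from $x^0$ if finitely many worthwhile changes, possibly none, lead from $x^0$ to it. The closure of the set of these profiles is denoted by $\mathcal K(x^0)$. A profile $x$ is a \emph{$\mu$-trap} if $F_i(x,y_i)+\mu d(x_i,y_i)\ge0$ for all $i$ and all $y_i\in\Omega_i$.
\end{definition}

In the language of~\cite[Section 5.4]{BCSS}, with the distance as resistance, a $\mu$-trap is a weak stationary trap for the ratio $\mu$ and a strong one for every larger ratio. Every solution of EP is a trap, so the whole difficulty lies in reachability.

A \emph{box} is a product $Q=\prod_iQ_i$ of nonempty closed convex sets $Q_i\subset\Omega_i$. The \emph{slope} of agent $i$ at $x\in Q$ is
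\[
\sigma_i(x;Q):=\inf\{\mu\ge0:\ F_i(x,y_i)+\mu d(x_i,y_i)\ge0\ \text{ for all }y_i\in Q_i\}\in[0,\infty].
\]
We write $\sigma_i(x)=\sigma_i(x;\Omega)$. By $\mathcal H3$, the slope is lower semicontinuous in $x$. By $\mathcal H1$ and $\mathcal H2$, it is determined by the points $y_i\in Q_i$ in any neighborhood of $x_i$.

A nonempty closed set $K\subset Q$ is \emph{$Q$-stable} if every worthwhile change from a point of $K$ to a point of $Q$ ends in $K$. Since the inequality defining a worthwhile change is strict, $\mathcal H3$ shows that $\mathcal K(x^0)$ is $\Omega$-stable.

We shall use the first-order losses
\[
F_i'(x,y_i):=\lim_{t\downarrow0}\frac{F_i(x,\gamma_{x_iy_i}(t))}{t}\in[-\infty,\infty),\qquad F'(x,y):=\sum_iF_i'(x,y_i)\le F(x,y).
\]
A bifunction $G$ is \emph{monotone} if $G(x,y)+G(y,x)\le0$ for all $x,y$. It is \emph{pseudomonotone} if $G(x,y)\ge0$ implies $G(y,x)\le0$. In a differentiable game, $F'(x,y)=\langle V(x),\exp_x^{-1}y\rangle$ with $V=(\operatorname{grad}_if_i)_i$. These properties of $F'$ are then the usual ones for the vector field $V$.

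A \emph{dual solution} on a box $Q$ is a point $c\in Q$ such that $F'(x,c)\le0$ for all $x\in Q$.

\begin{assumption}\label{A}
There is a dual solution on $\Omega$, and there is one on every compact box.
\end{assumption}

\begin{proposition}\label{suff}
Assumption~\ref{A} holds in each of the following cases.
\begin{itemize}
\item[(i)] EP has a solution, and $F$ or $F'$ is pseudomonotone.
\item[(ii)] $\Omega$ is bounded, and $\min_jF(y^j,x)\le0$ whenever $y^1,\dots,y^m\in\Omega$ and $x\in\operatorname{conv}\{y^1,\dots,y^m\}$. This covering condition is Assumption 3.1 of~\cite{BCSS}.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $Q$ be a compact box. Lemma~\ref{fix}, applied to $F+d^2$, gives $c\in Q$ with $F(c,\cdot)+d^2(c,\cdot)\ge0$ on $Q$. Evaluating at $\gamma_{cy}(t)$ and letting $t\downarrow0$, we get $F(c,y)\ge F'(c,y)\ge0$ for all $y\in Q$. For $Q=\Omega$, a solution $c$ of EP satisfies the same inequalities. Either form of pseudomonotonicity now gives $F'(y,c)\le0$.

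(ii) Apply Proposition~\ref{kkm} to $H(y)=\{c\in Q:F(y,c)\le0\}$, and use $F'\le F$.
\end{proof}

\subsection{Existence of Traps that Can Be Approached}

The idea is to confine the agents to balls around a dual solution, and to shrink the balls until one agent can no longer move. The other agents are treated by induction, using a dual solution of their own problem. The balls are artificial, so we must also estimate the slopes that appear when they are removed.

\begin{lemma}\label{minty}
If $c$ is a dual solution on $Q$, then $\sigma_i(c;Q)=0$ for all $i$.
\end{lemma}
\begin{proof}
Let $y_i\in Q_i$, $\gamma=\gamma_{c_iy_i}$ and $x^t=(\gamma(t),c_{-i})$ for $0<t<1$. The convex function $s\mapsto F_i(x^t,\gamma(s))$ vanishes at $t$. Its left derivative there is $-F'(x^t,c)/t\ge0$. Hence $F_i(x^t,y_i)\ge0$, and we let $t\downarrow0$.
\end{proof}

Given $c\in Q$ and positive radii $r_1,\dots,r_N$, we write
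\begin{equation}\label{Qp}
Q':=\prod_i\big(Q_i\cap B[c_i,r_i]\big).
\end{equation}

\begin{lemma}\label{freeze}
Let $K$ be $Q$-stable, $c\in Q$, $p\in K$ and $\rho>0$. There are radii with $\rho\le r_i\le\max\{\rho,d(p_i,c_i)\}$ such that $K':=K\cap Q'$ is $Q'$-stable and, whenever $r_i>\rho$,
\[
d(x_i,c_i)=r_i\quad\text{and}\quad\sigma_i(x;Q')\le\lambda\qquad\text{for all }x\in K'.
\]
\end{lemma}
\begin{proof}
The vectors of radii in the stated range for which $K\cap Q'\ne\emptyset$ form a nonempty compact set. Choose one that minimizes $\sum_ir_i$. Clearly $K'$ is $Q'$-stable. Let $r_i>\rho$. Then $d(x_i,c_i)=r_i$ on $K'$, since otherwise $r_i$ could be decreased.

Suppose that agent $i$ has a worthwhile change from $x\in K'$ to some $y_i\in Q_i'$. By convexity, the change to the midpoint of $x_i$ and $y_i$ is also worthwhile, so it ends in $K'$. But this midpoint lies in the open ball, which is a contradiction.
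\end{proof}

\begin{lemma}\label{remove}
Let $c$ be a dual solution on $Q$, let $Q'$ be given by \eqref{Qp}, and let $x\in Q'$. Suppose that $\sigma_i(x;Q')\le\mu_i<\infty$ for all $i$, and put $b_i:=\max\{0,F_i'(x,c_i)\}$. Then
\begin{equation}\label{rem1}
\sigma_i(x;Q)\le\mu_i+\frac{b_i}{r_i},\qquad\sum_ib_i\le\sum_{j:\,b_j=0}r_j\mu_j.
\end{equation}
In particular,
\begin{equation}\label{rem2}
\mu_i+\frac{b_i}{r_i}\le\frac1{r_i}\sum_jr_j\mu_j.
\end{equation}
\end{lemma}
\begin{proof}
Since $c\in Q'$, we have $F_j'(x,c_j)\ge-\mu_jd(x_j,c_j)\ge-r_j\mu_j$. Together with $\sum_jF'_j(x,c_j)\le0$, this gives the second inequality in \eqref{rem1}. Inequality \eqref{rem2} follows from it if $b_i>0$, and is trivial if $b_i=0$.

It remains to prove the first inequality. If $d(x_i,c_i)<r_i$, then $\sigma_i(x;Q)=\sigma_i(x;Q')$. So let $d(x_i,c_i)=r_i$, and take $y_i\in Q_i\setminus\{x_i\}$. Let $\xi$ and $n$ be the unit vectors at $x_i$ that point to $y_i$ and $c_i$. Put $k_0=\max\{0,-\langle\xi,n\rangle\}$ and fix $k>k_0$. Let $m_t$ be the midpoint of $\exp_{x_i}t\xi$ and $\exp_{x_i}tkn$.

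For small $t>0$ we have $m_t\in Q_i$. Also $m_t\in B[c_i,r_i]$, by \eqref{mid} and because $\langle\xi+kn,n\rangle>0$. Therefore
\[
-\mu_id(x_i,m_t)\le F_i(x,m_t)\le\frac t2\,\frac{F_i(x,y_i)}{d(x_i,y_i)}+\frac12F_i(x,\exp_{x_i}tkn).
\]
Divide by $t/2$, let $t\downarrow0$, and then let $k\downarrow k_0$. This gives
\[
-\frac{F_i(x,y_i)}{d(x_i,y_i)}\le\mu_i\|\xi+k_0n\|+k_0\frac{F'_i(x,c_i)}{r_i}.
\]
Since $0\le k_0\le1$ and $\|\xi+k_0n\|\le1$, the right side is at most $\mu_i+b_i/r_i$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{A} holds. For every $\lambda\ge0$ and every $x^0\in\Omega$, the set $\mathcal K(x^0)$ contains a $2^{N-1}\lambda$-trap.
\end{theorem}
\begin{proof}
We prove the following claim by induction on $n$. The theorem is the case $n=N$, $Q=\Omega$, $K=\mathcal K(x^0)$.

\smallskip
\emph{Claim.} Let $Q$ be $\Omega$ or a compact box. Let $I$ be a set of $n$ agents such that $Q_i$ is a singleton for $i\notin I$, and let $K$ be $Q$-stable. Then there are $x\in K$ and numbers $\nu_i$, $i\in I$, such that
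\begin{equation}\label{claim}
\max\{\lambda,\sigma_i(x;Q)\}\le\nu_i\le2^{n-1}\lambda,\qquad\sum_{i\in I}\nu_i\le(2^n-1)\lambda.
\end{equation}

There is nothing to prove for $n=0$. Let $n\ge1$, let $c$ be a dual solution on $Q$, and put
\[
r:=\min_{x\in K}\max_id(x_i,c_i).
\]
The minimum is attained at some $p\in K$, because closed balls are compact. If $r=0$, then $c\in K$, and by Lemma~\ref{minty} we may take $x=c$ and $\nu_i=\lambda$.

Otherwise, fix $\rho\in(0,r)$ and apply Lemma~\ref{freeze}. It gives radii $r_i\in[\rho,r]$. By the definition of $r$, some agent $m$ has $r_m>\rho$. On $K'$ his distance to $c_m$ is $r_m>0$, so $m\in I$.

Take $q\in K'$, and let $Q''$ be the box obtained from $Q'$ by replacing its $m$-th factor by $\{q_m\}$. The set $K'\cap Q''$ is $Q''$-stable. The induction hypothesis gives a point $x$ of this set and numbers $\mu_i$, $i\in I\setminus\{m\}$, whose sum is at most $(2^{n-1}-1)\lambda$ and which satisfy
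\[
\mu_i\ge\lambda,\qquad\mu_i\ge\sigma_i(x;Q'')=\sigma_i(x;Q').
\]
Set $\mu_m=\lambda$, and $\mu_i=0$ for $i\notin I$. Lemma~\ref{freeze} gives $\sigma_m(x;Q')\le\lambda$. Thus $\sigma_i(x;Q')\le\mu_i$ for every $i$, and $\sum_i\mu_i\le2^{n-1}\lambda$.

Now apply Lemma~\ref{remove}, and put $\nu_i=\mu_i+b_i/r_i$ for $i\in I$. By \eqref{rem1} and \eqref{rem2},
\[
\max\{\lambda,\sigma_i(x;Q)\}\le\nu_i\le\frac r\rho\,2^{n-1}\lambda.
\]
Any agent with $b_i>0$ belongs to $I$, and so has $\mu_i\ge\lambda$. Hence the second inequality in \eqref{rem1} gives
\[
\sum_i\frac{b_i}{r_i}\le\frac r\rho\,(2^{n-1}-1)\lambda,
\]
which is also true when all the $b_i$ vanish. It follows that $\sum_{i\in I}\nu_i\le(r/\rho)(2^n-1)\lambda$.

Finally, let $\rho\uparrow r$. The points $x$ stay in the compact set $K\cap\prod_iB[c_i,r]$, and the numbers $\nu_i$ stay bounded. By lower semicontinuity of the slopes, any cluster point satisfies \eqref{claim}.
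\end{proof}

\begin{remark}
For $N=1$ nothing is lost. There is a point $\bar x$ with $F(\bar x,y)+\lambda d(\bar x,y)\ge0$ for all $y$, and it is a limit of endpoints of worthwhile chains from $x^0$. This is a chain version of Ekeland's principle that requires no triangle inequality. For $\lambda=0$ and any $N$, the theorem says that a solution of EP can be approached by individual improvements.
\end{remark}

\subsection{Finite Termination}

A profile close to a trap need not have small slopes, because slopes are only lower semicontinuous. One more round of changes repairs this, provided that the coupling is continuous in the following sense.

\begin{assumption}\label{B}
For each compact box $Q$ there is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)\to0$ as $t\to0$, such that $F_i(x,\cdot)-F_i(x',\cdot)$ is $\omega(d(x,x'))$-Lipschitz on $Q_i$ for all $i$ and all $x,x'\in Q$.
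\end{assumption}

We say that the problem is \emph{$L$-coupled} if one can take $\omega(t)=Lt$ for all boxes, with $L>0$. Assumption~\ref{B} holds when the $F_i$ are continuously differentiable. It also holds for a game in which each $f_i$ is a $C^1$ function plus a continuous convex function of $x_i$.

A \emph{round} is a sequence of turns in which agents $1,\dots,N$, in this order, either stay or make one worthwhile change.

\begin{lemma}\label{round}
Suppose that Assumption~\ref{B} holds. Let $Q$ be a compact box, $x\in Q$ and $\mu_i\ge0$. Starting from $x$, let each agent $i$ in turn, facing the current profile $x'$, choose a minimizer $z_i$ of $F_i(x',\cdot)+\mu_id(x_i,\cdot)$ on $Q_i$. He stays if $x_i$ is a minimizer. Then each change of agent $i$ is worthwhile for the ratio $\mu_i$, and the final profile $z$ satisfies
\[
\sigma_i(z;Q)\le\mu_i+\omega(d(x,z)).
\]
\end{lemma}
\begin{proof}
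An agent moves only if the minimum is negative, which is the first assertion. Minimality and the triangle inequality give $F_i(x',y_i)-F_i(x',z_i)\ge-\mu_id(z_i,y_i)$ for all $y_i\in Q_i$. Now replace $x'$ by $z$, using Assumption~\ref{B} and $d(x',z)\le d(x,z)$.
\end{proof}

\begin{lemma}\label{land}
Suppose that Assumption~\ref{B} holds and that $\mathcal K(x^0)$ contains a $\mu_0$-trap, where $\mu_0\ge\lambda$. Then, for every $\lambda_*>\mu_0$, a $\lambda_*$-trap is reachable from $x^0$.
\end{lemma}
\begin{proof}
Let $\bar x$ be the given trap, $\mu\in(\mu_0,\lambda_*)$ and $Q=\prod_i(\Omega_i\cap B[\bar x_i,1])$. Apply Lemma~\ref{round}, with all $\mu_i=\mu$, at a reachable profile $x$ near $\bar x$. The resulting profile $z$ is reachable.

The only minimizer of $F_i(\bar x,\cdot)+\mu d(\bar x_i,\cdot)$ is $\bar x_i$. By continuity and compactness, applied successively to $i=1,\dots,N$, we have $z\to\bar x$ as $x\to\bar x$. For $x$ close enough to $\bar x$, it follows that
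\[
\sigma_i(z)=\sigma_i(z;Q)\le\mu+\omega(d(x,z))<\lambda_*.\qedhere
\]
\end{proof}

Theorem~\ref{main} and Lemma~\ref{land} give finite termination without any conditioning or weak sharpness hypothesis.

\begin{theorem}\label{finite}
Suppose that Assumptions~\ref{A} and~\ref{B} hold, and let $\lambda\ge0$ and $\lambda_*>2^{N-1}\lambda$. From every $x^0\in\Omega$ there is a finite sequence of changes, each worthwhile for its mover at the ratio $\lambda$, which ends at a $\lambda_*$-trap.
\end{theorem}

\section{Proximal Point with Resistance to Change}

In this section $\Omega$ has finite diameter $D>0$, $F'$ is monotone, and Assumption~\ref{B} holds with modulus $\omega$ on $\Omega$. Note that $F'$ is monotone whenever $F$ is. We allow each agent to have his own ratio $\lambda_i\ge0$ in the definition of a worthwhile change.

The algorithm adds distance terms to the proximal step, and uses the standard device of a Tikhonov term that is reduced in stages. The decrease of the residual along proximal steps is classical~\cite{BL}. Cai et al.~\cite{CJLOV} obtained curvature-free rates for strongly monotone Riemannian games. Here the residual counts only the part of each slope that exceeds a threshold.

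\begin{algorithm}\label{alg}
Take $a\in\Omega$ and $\eta>0$ with $\sigma_i(a)\le\lambda_i+\eta$ for all $i$. Put
\[
\alpha=\eta/8,\qquad\delta=\alpha/D,\qquad\kappa_i=\lambda_i+2\alpha,
\]
and choose $s\in(0,D]$ with $\omega(s)\le\alpha$. Define
\[
\tilde F_i(x,y_i)=F_i(x,y_i)+\tfrac\delta2\big(d^2(a_i,y_i)-d^2(a_i,x_i)\big),\qquad\tilde F=\sum_i\tilde F_i.
\]
Let $\tilde\sigma_i$ be the slopes of the $\tilde F_i$ on $\Omega$, and put $e(x)=\big(\sum_i(\tilde\sigma_i(x)-\kappa_i)_+^2\big)^{1/2}$.
\begin{itemize}
\item[1.] Set $x=a$.
\item[2.] If $e(x)\le\alpha$, stop.
\item[3.] Put $\tau=s/e(x)$, and find $z\in\Omega$ that minimizes over $\Omega$ the function
\begin{equation}\label{step}
y\mapsto\tilde F(z,y)+\sum_i\kappa_id(x_i,y_i)+\frac1{2\tau}d^2(x,y).
\end{equation}
Let the agents move in turn from $x_i$ to $z_i$. Set $x=z$ and return to Step 2.
\end{itemize}
\end{algorithm}

The point $z$ exists by Lemma~\ref{fix}. Since $\tilde F_i(a,\cdot)\ge F_i(a,\cdot)$, we have $e(a)\le6\alpha\sqrt N$. The next lemma shows, in particular, that $e$ stays finite.

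\begin{lemma}\label{desc}
Each execution of Step 3 is a round, and
\[
e(x)-e(z)\ge\delta\max\{d(x,z),\,s/2\}.
\]
\end{lemma}
\begin{proof}
Write $\ell_i=d(x_i,z_i)$ and $\ell=d(x,z)$. The function \eqref{step} is a sum of functions of the separate variables $y_i$, so $z_i$ minimizes the $i$-th summand. Comparing $z_i$ with nearby points gives $\tilde\sigma_i(z)\le\kappa_i+\ell_i/\tau$. Hence
\begin{equation}\label{e1}
e(z)\le\ell/\tau.
\end{equation}
Differentiating \eqref{step} at $z$ along $\gamma_{zx}$ gives $\tilde F'(z,x)\ge\sum_i\kappa_i\ell_i+\ell^2/\tau$. Monotonicity of $F'$ and strong convexity of $\frac12d^2(a,\cdot)$ give $\tilde F'(z,x)+\tilde F'(x,z)\le-\delta\ell^2$. By the Cauchy--Schwarz inequality,
\[
\sum_i\kappa_i\ell_i+\Big(\delta+\frac1\tau\Big)\ell^2\le-\tilde F'(x,z)\le\sum_i\tilde\sigma_i(x)\ell_i\le\sum_i\kappa_i\ell_i+e(x)\ell.
\]
Thus $(\delta+1/\tau)\ell\le e(x)$. This gives $\ell\le s$. Together with \eqref{e1}, it also gives $e(z)\le e(x)-\delta\ell$ and
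\[
e(z)\le\frac{e(x)}{1+\delta\tau}=e(x)-\frac{\delta s\,e(x)}{e(x)+\delta s}\le e(x)-\frac{\delta s}2,
\]
where we used $e(x)>\alpha\ge\delta s$.

It remains to check that each change is worthwhile. Let $\ell_i>0$. Comparing $z_i$ with $x_i$ in \eqref{step} gives $\tilde F_i(z,x_i)>\kappa_i\ell_i$. The Tikhonov term is $\alpha$-Lipschitz, so $F_i(z,x_i)>(\kappa_i-\alpha)\ell_i$. At his turn, agent $i$ faces a profile $x'$ with $x'_i=x_i$ and $d(x',z)\le s$. By Assumption~\ref{B},
\[
F_i(x',z_i)+F_i(z,x_i)\le\alpha\ell_i.
\]
Therefore $F_i(x',z_i)<-(\kappa_i-2\alpha)\ell_i=-\lambda_i\ell_i$.
\end{proof}

\begin{theorem}\label{mono}
Suppose that $\Omega$ has finite diameter $D>0$, that $F'$ is monotone, and that Assumption~\ref{B} holds. Let $\lambda_1,\dots,\lambda_N\ge0$ and $\varepsilon>0$. From every $x^0\in\Omega$, finitely many worthwhile changes lead to a profile $x$ with $\sigma_i(x)\le\lambda_i+\varepsilon$ for all $i$.

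If the problem is $L$-coupled and $\varepsilon<LD$, then $1+192\sqrt N\,LD/\varepsilon$ rounds suffice, and the lengths of all the changes add up to at most $7ND\lceil\log_2(LD/\varepsilon)\rceil$.
\end{theorem}
\begin{proof}
By Lemma~\ref{round}, one round leads to a profile with $\sigma_i\le\lambda_i+\omega(D)$.

Consider a run of Algorithm~\ref{alg}. By Lemma~\ref{desc}, it stops after at most $2e(a)/(\delta s)\le12\sqrt ND/s$ rounds. At its last point,
\[
\sigma_i\le\tilde\sigma_i+\alpha\le\kappa_i+2\alpha=\lambda_i+\eta/2.
\]
Running the algorithm for $\eta=\omega(D),\omega(D)/2,\dots$, as long as $\eta>\varepsilon$, proves the first assertion.

In the $L$-coupled case take $s=\eta/(8L)$. A run then has at most $96\sqrt NLD/\eta$ rounds, and the values of $1/\eta$ add up to less than $2/\varepsilon$. This gives the number of rounds.

By Lemma~\ref{desc}, the distances $d(x,z)$ in one run add up to at most $e(a)/\delta\le6\sqrt ND$. There are $\lceil\log_2(LD/\varepsilon)\rceil$ runs, and the first round has $d(x,z)\le D$. Since $\sum_id(x_i,z_i)\le\sqrt N\,d(x,z)$, the bound on the total length follows.
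\end{proof}

\section{Which Ratios Can Be Reached}

\subsection{Pseudomonotone Problems Lose a Factor}

We show that Theorem~\ref{mono} does not extend to pseudomonotone problems. In particular, the factor in Theorem~\ref{main} cannot be $1$.

\begin{theorem}\label{gap}
There are $\theta>1$, a product $\Omega$ of three compact intervals and a point $x^0\in\Omega$ with the following property. For each $\lambda>0$ there is a Lipschitz map $V:\Omega\to\mathbb R^3$ such that, for $F_i(x,y_i)=V_i(x)(y_i-x_i)$, the bifunction $F$ is pseudomonotone and
\[
\max_i\sigma_i(x)\ge\theta\lambda\qquad\text{for all }x\in\mathcal K(x^0).
\]
\end{theorem}

Since $V$ is Lipschitz, $F$ is undermonotone. Since $\Omega$ is compact and Euclidean, all the hypotheses of~\cite[Theorem 4.2]{BCSS} hold.

\begin{proof}
\emph{Step 1: a pseudomonotone field.} On $\Omega^0=[-\frac12,\frac12]^2\times[-1,1]$, write $u=x_1+x_2$, $w=x_1-x_2$ and $z=x_3$. The functions
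\[
\Psi_\pm=\big(\max\{0,\pm z\}\big)^3(z^2-u^2)^2
\]
are nonnegative, of class $C^2$, and positively homogeneous of degree $7$ in $(u,z)$. Define the odd $C^1$ vector fields $v^0=(z,z,-u)$ and
\[
T=(\Psi_+-\Psi_-)\nabla w-(1+w)\nabla\Psi_+-(1-w)\nabla\Psi_-+(-2x_2-z,\,2x_1,\,x_1)-\frac{x}{10}.
\]
Put $v=v^0+\varepsilon T$, where $\varepsilon>0$ is small. The linear fields $v^0$ and $(-2x_2-z,2x_1,x_1)$ are skew. For $\xi\in\mathbb R^3$ we therefore have $\langle Dv\,\xi,\xi\rangle=\varepsilon\langle DT\,\xi,\xi\rangle$ and
\[
\langle DT\,\xi,\xi\rangle=-(1+w)D^2\Psi_+(\xi,\xi)-(1-w)D^2\Psi_-(\xi,\xi)-\tfrac1{10}\|\xi\|^2.
\]

Suppose that $\|\xi\|=1$ and $\langle v^0(x),\xi\rangle=0$. If $(u,z)=0$, both Hessians vanish. Otherwise $(\xi_1+\xi_2,\xi_3)=t(u,z)$ for some $t$, and $D^2\Psi_\pm(\xi,\xi)=42t^2\Psi_\pm\ge0$. Since $|w|\le1$, in both cases $\langle DT\,\xi,\xi\rangle\le-\frac1{10}$. By compactness, for all small $\varepsilon$,
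\[
x\in\Omega^0,\quad\|\xi\|=1,\quad\langle v(x),\xi\rangle=0\quad\Longrightarrow\quad\langle Dv(x)\xi,\xi\rangle<0.
\]
So $t\mapsto\langle v(x+t\xi),\xi\rangle$ has a negative derivative at each of its zeros. Once it is nonpositive, it stays nonpositive. This is the usual differential test for pseudomonotonicity; compare~\cite{KSC}. It shows that $(x,y)\mapsto-\varphi(x)\langle v(x),y-x\rangle$ is pseudomonotone for every positive function $\varphi$.

\emph{Step 2: a cycle of edges.} Let $Z=1-\varepsilon$ and $\Omega=[-\frac12,\frac12]^2\times[-Z,Z]$. Put $b_0=e_3$, $b_1=e_1$, $b_2=e_2$ and $b_{j+3}=-b_j$, where the $e_k$ are the coordinate vectors and $j$ is taken modulo $6$. Start at $x^0=(-\frac12,-\frac12,-Z)$ and follow the edges of $\Omega$ in the directions $b_0,\dots,b_5$. This gives a cycle of closed edges $E_0,\dots,E_5$. We claim that, for small $\varepsilon$,
\begin{equation}\label{edge}
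\langle v,b_j\rangle>\max\{0,\langle v,b_{j+1}\rangle,\langle v,b_{j+2}\rangle\}\qquad\text{on }E_j.
\end{equation}
Since $v$ is odd, it suffices to treat $j=0,1,2$. On each of these edges $\langle v,b_j\rangle=1+O(\varepsilon)$. We shall use the values
\[
T(-\tfrac12,-\tfrac12,1)=(0.05,-0.95,-0.6),\qquad T(\tfrac12,\tfrac12,1)=(-2.05,0.95,0.4).
\]
\begin{itemize}
\item On $E_0$ we have $v_3-v_k=(Z-z)+\varepsilon(1+T_3-T_k)$ for $k=1,2$. The first term is nonnegative. The second is positive in a fixed neighborhood of $(-\frac12,-\frac12,1)$, and outside this neighborhood the first term dominates.
\item On $E_1$ we have $u\le0$, so $v_1+v_3\ge1+O(\varepsilon)$. Also $v_1-v_2=\varepsilon(T_1-T_2)$. For $x_2=-\frac12$ and $z=1$, we have $w=1-|u|\in[0,1]$ and
\[
T_1-T_2=2(1-u^2)^2+2|u|-1-\frac w{10}\ge2w^2-2w+1-\frac1{10}\ge\frac25.
\]
By continuity, $T_1-T_2>0$ on $E_1$.
\item On $E_2$ we have $v_2+v_1=2+O(\varepsilon)$ and $v_2+v_3=(1-u)+\varepsilon(T_2+T_3-1)$. The last expression is positive by the argument used for $E_0$, now applied at $(\frac12,\frac12,1)$.
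\end{itemize}
This proves \eqref{edge}. Fix such an $\varepsilon<\frac12$.

\emph{Step 3: a stable set.} Let $\ell_j(x)$ be the distance that $x$ can travel in the direction $b_j$ within $\Omega$, so that $E_j=\{\ell_{j-1}=\ell_{j-2}=0\}$. By \eqref{edge}, there are $\theta>1$ and $\eta\in(0,\frac12)$ such that
\begin{equation}\label{tube}
\langle v,b_j\rangle>\theta\max\{0,\langle v,b_{j+1}\rangle,\langle v,b_{j+2}\rangle\}\quad\text{on }U_j:=\{\ell_{j-1}\le\eta,\ \ell_{j-2}\le\eta\}.
\end{equation}
Let $K=\bigcup_jU_j$. If $x\in U_j$ and $\ell_j(x)<\eta$, then $x\in U_{j+1}$ and $\ell_{j+1}(x)\ge1-\ell_{j-2}(x)\ge\eta$. So every $x\in K$ lies in some $U_j$ with $\ell_j(x)\ge\eta$. In particular, the Lipschitz function
\[
h_0(x)=\frac1\theta\max_j\Big(\min\{1,\ell_j(x)/\eta\}\,\langle v(x),b_j\rangle\Big)
\]
is positive on $K$. Put $h=\max\{h_0,\min_Kh_0\}$ and $V=-\lambda v/h$. By Step 1, $F$ is pseudomonotone.

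Let $x\in U_j$ with $\ell_j(x)\ge\eta$. A worthwhile change in the direction $b_k$ requires $\langle v(x),b_k\rangle>h(x)$. Since $h(x)\ge\langle v(x),b_j\rangle/\theta$, inequality \eqref{tube} rules out $k=j+1$ and $k=j+2$. Changes in the other four directions stay in $U_j$. Thus $K$ is $\Omega$-stable, and $\mathcal K(x^0)\subset K$.

Finally, let $x\in K$ and let $j$ attain the maximum in $h_0(x)$. Then $\ell_j(x)>0$ and $\langle v(x),b_j\rangle\ge\theta h(x)$. The agent who controls the direction $b_j$ therefore has slope at least $\theta\lambda$.
\end{proof}

\subsection{Problems with a Dual Solution Only}

The convergence proof in~\cite{BCSS} uses pseudomonotonicity only to know that the solutions of EP are dual solutions on $\Omega$. Theorem~\ref{main} also uses dual solutions on smaller boxes. Without them, the linear dependence on $\lambda$ gives way to a square root.

\begin{theorem}\label{root}
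Suppose that the problem is $L$-coupled and has a dual solution $c$ on $\Omega$. Let $\lambda>0$, $x^0\in\Omega$, and let $R>0$ satisfy $R\ge\max_id(x_i^0,c_i)$. Then a $\lambda_*$-trap is reachable from $x^0$ for every
\[
\lambda_*>N\big(\lambda+2\sqrt{NLR\lambda}\big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{freeze} with $Q=\Omega$, $K=\mathcal K(x^0)$, $p=x^0$ and $\rho=\sqrt{\lambda R/L}$. From any $x\in K'$, perform the round of Lemma~\ref{round} in $Q'$ with all $\mu_i=\lambda$. It stays in $K'$, so the agents with $r_i>\rho$ do not move. Hence its endpoint $z$ satisfies $d(x,z)\le2\sqrt N\rho$.

If $r_j=\rho$, then $\sigma_j(z;Q')\le\lambda+2\sqrt NL\rho$. If $r_j>\rho$, then $r_j\le R$ and $\sigma_j(z;Q')\le\lambda$. By Lemma~\ref{remove},
\[
\sigma_i(z)\le N\max\Big\{\lambda+2\sqrt NL\rho,\ \frac{\lambda R}\rho\Big\}=N\big(\lambda+2\sqrt{NLR\lambda}\big).
\]
Lemma~\ref{land} completes the proof.
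\end{proof}

To see that the square root is sharp, we first show that convexity and smoothness alone guarantee no ratio that tends to zero with $\lambda$.

\begin{example}\label{exbase}
Two players choose points $x_1,x_2$ in the closed unit disc of $\mathbb R^2$. Let $J$ be the rotation by a right angle, and put $p=\langle x_1,x_2\rangle$ and $q=\langle x_1,Jx_2\rangle$. The losses are
\[
g_1=-p+\Big(p-\frac q4-\frac12\Big)_+^2,\qquad g_2=-p.
\]
Each loss is convex in the player's own action and has a Lipschitz gradient. We have $g_1\ge-p$, with equality where $p\le\frac14$. On $K_0=\{p\ge\frac14\}$ we have
\[
g_1\le-p+(p-\tfrac14)^2\le-\tfrac14.
\]
It follows that $|g_i|\le1$, and that no change which lowers the mover's loss leaves $K_0$.

There is no Nash equilibrium in $K_0$. At such a point we would have $x_2=x_1/\|x_1\|$, so that $p=\|x_1\|$, $q=0$ and
\[
\nabla_{x_1}g_1=-x_2+2(p-\tfrac12)_+\,(x_2-\tfrac14Jx_2).
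\]
If $p\le\frac12$, this is a nonzero gradient at an interior point. If $p>\frac12$, it has a nonzero component orthogonal to $x_1$. In neither case is $x_1$ a best reply. By lower semicontinuity and compactness, there is $m>0$ such that $\max\{\sigma_1,\sigma_2\}\ge m$ on $K_0$.
\end{example}

\begin{example}\label{exroot}
Let $0<\lambda\le1$ and $a=\sqrt\lambda/3$. Players 1 and 2 choose points in the disc of radius $a$, and player 3 chooses $x_3\in[0,1]$. The losses are
\[
f_i=a^2x_3\,g_i(x_1/a,x_2/a)\quad(i=1,2),\qquad f_3=4a^2x_3.
\]
This game is $L$-coupled with $L$ independent of $\lambda$. Its equilibria are the profiles $c$ with $c_3=0$. Each of them is a dual solution, because $|g_i|\le1$ gives $F(x,c)\le4a^2x_3-4a^2x_3=0$.

Start from $x_1^0=x_2^0=(a,0)$ and $x_3^0=1$, so that Theorem~\ref{root} applies with $R=1$. Player 3 has slope $4a^2<\lambda$, and never moves. By Example~\ref{exbase}, the pair $(x_1/a,x_2/a)$ stays in $K_0$. Thus every point of $\mathcal K(x^0)$ has a slope of at least $am=m\sqrt\lambda/3$. The order $\sqrt\lambda$ in Theorem~\ref{root} therefore cannot be improved, even for three players in Euclidean spaces.
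\end{example}

\section{Conclusions}

We have proved that variational traps exist, rather than assuming it, for agents who each resist change in proportion to distance. Under $\mathcal H1$--$\mathcal H3$ and continuous coupling, every ratio above $2^{N-1}\lambda$ can be reached in solvable pseudomonotone problems, and every ratio above $\lambda$ in monotone problems on bounded sets. With Lipschitz coupling and only a dual solution, the worst case is of order $\sqrt\lambda$. These three classes all make the usual proximal sequence Fej\'er convergent, but individual resistance separates them. On bounded sets, the main theorem also gives a behavioral meaning to the covering condition of~\cite{BCSS}, for which that paper offered no direct interpretation.

Some questions remain. We do not know whether the factor in Theorem~\ref{main} must grow with $N$; Theorem~\ref{gap} shows only that it exceeds $1$ for $N=3$. That example is a variational inequality, and we do not know whether one exists among games of the form \eqref{game}. Outside the monotone case we have no bound on the number of changes. Finally, our theorems assert that suitable worthwhile transitions exist. Selecting them requires coordination among the agents, and other worthwhile transitions may cycle.

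\begin{thebibliography}{99}
\bibitem{BO} Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. {\bf 63}, 123--145 (1994)

\bibitem{CLMM} Colao, V., L\'opez, G., Marino, G., Mart\'in-M\'arquez, V.: Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. {\bf 388}, 61--77 (2012)

\bibitem{BCSS} Bento, G.C., Cruz Neto, J.X., Soares Jr, P.A., Soubeyran, A.: Behavioral traps and the equilibrium problem on Hadamard manifolds. arXiv:1307.7200 (2013)

\bibitem{S} Soubeyran, A.: Variational rationality, a theory of individual stability and change: worthwhile and ambidextry behaviors. Preprint, GREQAM, Aix-Marseille University (2009)

\bibitem{KLLN} Krist\'aly, A., Li, C., L\'opez-Acedo, G., Nicolae, A.: What do `convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. {\bf 170}, 1068--1074 (2016)

\bibitem{E} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. {\bf 47}, 324--353 (1974)

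\bibitem{ARS} Attouch, H., Redont, P., Soubeyran, A.: A new class of alternating proximal minimization algorithms with costs-to-move. SIAM J. Optim. {\bf 18}, 1061--1081 (2007)

\bibitem{OT} Oettli, W., Th\'era, M.: Equivalents of Ekeland's principle. Bull. Austral. Math. Soc. {\bf 48}, 385--392 (1993)

\bibitem{BKP} Bianchi, M., Kassay, G., Pini, R.: Existence of equilibria via Ekeland's principle. J. Math. Anal. Appl. {\bf 305}, 502--512 (2005)

\bibitem{CG} Castellani, M., Giuli, M.: Ekeland's principle for cyclically antimonotone equilibrium problems. Nonlinear Anal. Real World Appl. {\bf 32}, 213--228 (2016)

\bibitem{K} Kukushkin, N.S.: Better response dynamics and Nash equilibrium in discontinuous games. MPRA Paper 81460 (2017)

\bibitem{YAPY} Yongacoglu, B., Arslan, G., Pavel, L., Y\"uksel, S.: Paths to equilibrium in games. arXiv:2403.18079 (2024)

\bibitem{HS} Hofbauer, J., Sandholm, W.H.: Stable games and their dynamics. J. Econ. Theory {\bf 144}, 1665--1693 (2009)

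\bibitem{Z} Zusai, D.: Tempered best response dynamics. Int. J. Game Theory {\bf 47}, 1--34 (2018)

\bibitem{Sak} Sakai, T.: Riemannian Geometry. Transl. Math. Monogr. {\bf 149}, Amer. Math. Soc., Providence (1996)

\bibitem{BH} Bridson, M., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)

\bibitem{BL} Br\'ezis, H., Lions, P.L.: Produits infinis de r\'esolvantes. Israel J. Math. {\bf 29}, 329--345 (1978)

\bibitem{CJLOV} Cai, Y., Jordan, M.I., Lin, T., Oikonomou, A., Vlatakis-Gkaragkounis, E.V.: Curvature-independent last-iterate convergence for games on Riemannian manifolds. arXiv:2306.16617 (2023)

\bibitem{KSC} Karamardian, S., Schaible, S., Crouzeix, J.P.: Characterizations of generalized monotone maps. J. Optim. Theory Appl. {\bf 76}, 399--413 (1993)
\end{thebibliography}
\end{document}
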